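# A Short Proof of the Graph-based Complexity Bounds for Empirical Plug-in

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the cost of evaluating a causal effect estimand on empirical probabilities. Dechter, Raichev, Tian and Ihler bounded this cost in terms of the hypertree widths and the treewidths of the estimand's nested sum-product expressions. Their argument is an induction built on the complexity theorem for cluster-tree elimination. We replace both the induction and that theorem with one direct count. Every working table starts with a single row, and only one instruction of the algorithm can enlarge it. Counting how often a table meets that instruction gives the hypertree bound. The proof uses no earlier complexity result.

## 1 Introduction

An identifiable causal effect can be written as an *estimand*, a formula built from observational probabilities by sums, products and ratios [Pearl, 2009; Shpitser and Pearl, 2006]. The empirical plug-in method evaluates this formula on frequencies taken from a data set. A frequency table may have many arguments, but it never has more non-zero entries than there are samples. Raichev et al. [2024] used this sparsity to keep plug-in evaluation tractable.

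Dechter et al. [2025] quantified the effect. They arrange an estimand into $l$ levels, each the denominator of the next, and evaluate it with an algorithm called PI-HTE. Their main result (Theorem 6 in the arXiv version, whose numbering we follow) bounds time and space by $O(n\,t^{hw_1+\dots+hw_l})$. Here $n$ is the number of variables, $t$ bounds the size of the empirical tables, and $hw_i$ is the hypertree width of level $i$. The theorem also gives a bound exponential in the largest treewidth.

Their proof, the only earlier one we know of, has three stages. It imports the complexity theorem for cluster-tree elimination (CTE) of Kask et al. [2005], which extends Gottlob et al. [2000]. It then specializes that theorem to empirical Bayesian networks. Finally it inducts on the levels, carrying an effective width. The inductive step has to reopen the analysis of a cluster, because the CTE theorem has one size parameter for all its inputs and, applied as stated, would multiply the widths.

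We instead follow a single table through the whole computation, treating the inverted output of one level as the same table continuing into the next. The number of levels then makes no difference to the argument, and the one-level theorem comes out as a special case. We prove the hypertree bound with the stated exponent and prefactor. The printed treewidth bound omits factors that depend on the domain size and the depth. We prove it with those factors explicit, and show in Section 4 that they cannot be dropped.

The ingredients are classical. That a message only filters the table receiving it is the semijoin idea of Yannakakis [1981], which also underlies Kask et al. [2005]. Abo Khamis et al. [2016] obtain finer bounds for division-free expressions by means of worst-case optimal joins. Charging a denominator only once in its cluster is the idea of Dechter et al. [2025], and a similar count appears for linear Datalog in Fattebert et al. [2026]. Our contribution is the shorter, self-contained route to the theorem.

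## 2 Background

All variables are discrete, with at most $k$ values each. A function $f$ is non-negative and has a specified set of arguments, $scope(f)$.

### 2.1 Tree and Hypertree Decompositions

We use the definitions of Kask et al. [2005], as adopted by Dechter et al. [2025].

**Definition 1 (tree and hypertree decompositions).** A *tree decomposition* of a collection of functions is a rooted tree in which each vertex $v$, called a *cluster*, carries a set of variables $\chi(v)$ and a collection of functions $\psi(v)$, such that:

1. every function belongs to exactly one $\psi(v)$;
2. the scopes of the functions in $\psi(v)$ lie in $\chi(v)$;
3. the clusters containing any given variable form a connected subtree.

Its *treewidth* is $\max_v|\chi(v)|-1$. It is a *hypertree decomposition* if also

4. $\chi(v)$ is the union of the scopes of the functions in $\psi(v)$.

Its *hypertree width* is then $\max_v|\psi(v)|$.

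We may assume that a decomposition of $r$ functions on $m$ variables has at most $r+m+1$ clusters. Indeed, a cluster that holds no function and is contained in its parent can be merged into the parent without affecting the conditions or the widths. Once no such cluster remains, every non-root cluster either holds a function or is the unique highest cluster containing some variable.

### 2.2 Complexity of Table Operations

**Relational representation.** A function $f$ is stored as a table with one row for each assignment on which it is non-zero. We write $|f|$ for the number of rows. The constant $1$ has empty scope and one row. The inverse $1/f$ is taken row by row, so it is zero wherever $f$ is.

A row of a product $hf$ is a consistent pair of rows of $h$ and $f$. Hence

$$|hf|\le |h|\,|f|, \qquad\text{and}\qquad |hf|\le |h|\ \text{ if } scope(f)\subseteq scope(h). \tag{1}$$

Summing out variables and inverting never increase the number of rows.

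**Cost.** We charge one unit for an arithmetic operation and for reading, writing or looking up a row. Implementing lookups by balanced search trees adds a logarithmic factor, which Dechter et al. also suppress.

To multiply two tables, index one by the shared variables, scan the other, and write out the matching pairs. To sum or invert, scan the table once, accumulating or inverting its values. Thus *an operation whose inputs and output have at most $M$ rows each takes $O(M)$ time and space.*

## 3 Causal Effect Estimand Evaluation

**Empirical functions.** Given data $\mathcal D$, each probability $P(\mathbf a\mid\mathbf b)$ in the estimand is replaced by the ratio of counts $\#\mathcal D(\mathbf a,\mathbf b)/\#\mathcal D(\mathbf b)$, taken to be zero if $(\mathbf a,\mathbf b)$ was never observed. We call the resulting functions *empirical*. Arguments fixed by the query are treated as constants. Let $t\ge2$ bound the number of rows of every empirical function. This parameter is the *tightness*, and the data size is always such a bound.

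**Ratio estimands.** Sums and products can be flattened into a single sum of a product by renaming the summation variables. A denominator starts a new level.

**Example 1.** The estimand of the Napkin model,

$$\frac{\sum_W P(X,Y\mid R,W)\,P(W)}{\sum_{W'}P(X\mid R,W')\,P(W')},$$

has two levels:

$$O_1=\sum_{W'}P(X\mid R,W')\,P(W'),\qquad O_2=\sum_W \frac1{O_1}\,P(X,Y\mid R,W)\,P(W).$$

**Definition 2 (sum-product chain hierarchy).** A *hierarchy of depth $l$* is a sequence of expressions

$$O_i(\mathbf Z_i)=\sum_{\mathbf X_i\setminus \mathbf Z_i} g_{i-1}\prod_{f\in \mathbf F_i}f,\qquad i=1,\dots,l. \tag{2}$$

Here $\mathbf F_i$ is a collection of empirical functions, $g_{i-1}=1/O_{i-1}$, and the factor $g_0$ is absent. The set $\mathbf X_i$ consists of the variables of the factors, and $\mathbf Z_i\subseteq\mathbf X_i$. The plug-in estimate is $O_l$.

**Parameters of a level.** Level $i$ comes with a tree decomposition of its factors, including $g_{i-1}$, whose root contains the output variables $\mathbf Z_i$. Dechter et al. likewise place the output function in the decomposition (their Figure 5b). We use three parameters:

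- $w_i$ is the treewidth of the decomposition.
- $hw_i\ge1$ is any integer bounding the number of *empirical* functions in a cluster. The hypertree width qualifies, whether or not $g_{i-1}$ is counted in it.
- $n_i\ge1$ bounds both the number of variables and the number of empirical functions. Dechter et al. regard a level as a Bayesian network, so in their setting $n_i$ is its number of variables.

**Algorithm 1** is PI-HTE with its calls to CTE written out. The order of the product within a cluster is free, and we take $g_{i-1}$ first.

As in the original analysis, the hierarchy, its decompositions and the empirical tables are given. Building a table from the data costs $O(|\mathcal D|)$. This fits within bound (a) below when $t=|\mathcal D|$, and is otherwise an additive cost.

> **Algorithm 1: Plug-In Hypertree Evaluation (PI-HTE)**
>
> For $i=1,\dots,l$, and for each cluster $v$ of level $i$, children before parents:
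>
> 1. Set $h_v\leftarrow g_{i-1}$ if $g_{i-1}\in\psi(v)$, and $h_v\leftarrow1$ otherwise.
> 2. For each empirical $f\in\psi(v)$, set $h_v\leftarrow h_v\cdot f$.
> 3. For each child $c$ of $v$, set $h_v\leftarrow h_v\cdot h_c$.
> 4. Sum out the variables of $h_v$ that are outside the parent cluster, or outside $\mathbf Z_i$ if $v$ is the root.
> 5. If $v$ is the root and $i<l$, invert $h_v$ and call it $g_i$.
>
> Return the table at the root of level $l$.

Correctness is the usual variable elimination argument, which we include for completeness.

**Theorem 1 (soundness).** *After line 4, the table at the root of level $i$ is $O_i$, with scope $\mathbf Z_i$.*

*Proof.* Take the levels in order, so that $g_{i-1}$ is correct. Processing a non-root cluster $v$ removes a leaf from the remaining tree. It replaces the functions and child tables held at $v$ by the single table $h_v$, now held at the parent and with scope inside the parent cluster.

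A variable summed out in this step is missing from the parent. By condition 3 it is missing from every remaining cluster, so it occurs in no other remaining table and is not in $\mathbf Z_i$. By distributivity, the step preserves the value of (2). When only the root remains, lines 1–4 evaluate what is left of (2). ∎

**Complexity.** We now come to the main theorem. Put

$$H=\sum_i hw_i,\qquad w=\max_i w_i,\qquad n=\max_i n_i,\qquad N=\sum_i n_i .$$

**Theorem 2 (complexity).** *PI-HTE evaluates a hierarchy of depth $l$ in time and space*

- *(a) $O(n\cdot t^{H})$, given hypertree decompositions of the levels;*
- *(b) $O(N\cdot k^{w+1})$, given arbitrary tree decompositions of the levels.*

*Proof.* Level $i$ performs one table operation per empirical function and a constant number per cluster, so $O(n_i)$ in all. It therefore suffices to bound the number of rows. Every table at level $i$ has its scope inside a cluster, and so has at most $k^{w_i+1}$ rows. This proves (b).

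For (a), observe that *only line 2 can enlarge a table*. After that line the scope of $h_v$ is all of $\chi(v)$, by condition 4. It thus contains the scope of each $h_c$, so by (1) line 3 adds no rows. Neither do lines 4 and 5.

Now view the working tables as updated in place, with the root's table continuing into the next level under the name $g_i$. Each of them starts as the constant $1$, with one row, and is updated in at most one cluster per level. At level $j$, line 2 enlarges it at most $hw_j$ times, by a factor of at most $t$ each time. So no table at level $i$ has more than $t^{hw_1+\dots+hw_i}$ rows. These bounds at least double from one level to the next, so their sum is at most $2t^H$. This proves (a). ∎

The same count gives two refinements. The first is the closing remark of the original proof. The second lowers the exponent when the widths are measured as in Definition 1.

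**Corollary 1.** *Given hypertree decompositions, PI-HTE takes time and space*

- *(i) $O(N\cdot t^{\max_i hw_i})$, if each $g_{i-1}$ is the only function in its cluster;*
- *(ii) $O(N\cdot t^{H-l+1})$, if each $hw_i$ bounds the number of all functions in a cluster, including $g_{i-1}$.*

*Proof.* In case (i), a table is multiplied in line 2 only at the level where it starts. In case (ii), a table starting at level $j$ undergoes at most $hw_j+\sum_{i>j}(hw_i-1)\le H-l+1$ such multiplications. ∎

In Example 1, give each factor its own cluster, and at each level make the factor of largest scope the root and the others its children. Either part of the corollary then gives cost $O(t)$.

## 4 Validation on Worst-case Examples

The following examples check the form of the bounds. None is needed for the proofs.

### 4.1 The Hypertree Bound

Let the data consist of the $t$ samples $(s,\dots,s)$ for $s=1,\dots,t$.

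*The exponent is attained.* Let level $i$ be a single cluster that multiplies $g_{i-1}$ by the marginals of $hw_i$ new variables and sums out nothing. Then $O_l$ has exactly $t^H$ rows, so the exponent in (a) cannot be lowered for general hierarchies. We do not claim that identification algorithms produce this family.

*The output must fit in a cluster.* The product $P(V_1)\cdots P(V_n)$ has a decomposition with one function per cluster, yet its table has $t^n$ rows. The requirement on $\mathbf Z_i$ therefore cannot be dropped, either here or in the original theorem.

### 4.2 The Treewidth Bound

Dechter et al. print the second bound as $O(n\,k^{w})$. For fixed $k$ and $l$ this is the same as (b). When $k$ or $l$ varies, the printed form needs correcting. Consider the causal graph $X\to Y$.

*The exponent must be $w+1$.* The estimand $P(Y\mid X)$ has $n=2$ and $w=1$, but its table has $k^2$ rows when every pair of values is observed. The exponent $w+1$ also agrees with the one-level bound in their Theorem 4.

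*Variables must be counted level by level.* Put $O_1=P(Y\mid X)$ and $O_i=P(Y\mid X)/O_{i-1}$. For every odd $l$ this is an estimand for the same query, with two distinct variables and $w=1$. PI-HTE performs at least $l$ operations on it.

## 5 Conclusion

The cost of PI-HTE is at most the number of table operations times the size of the largest table, up to a constant. Treewidth limits the number of columns of a table. Hypertree width limits how often a table can grow within one level, and the widths add because a table can continue from one level to the next. These observations prove the complexity theorem of Dechter et al. [2025] directly from the definitions.

## References

M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions asked frequently. In *PODS*, 2016. arXiv:1504.04044.

R. Dechter, A. K. Raichev, J. Tian, and A. Ihler. Graph-based complexity for causal effect by empirical plug-in. In *AISTATS*, PMLR 258:4798–4806, 2025. arXiv:2411.10008.

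C. Fattebert, Z. Jiang, C. Koch, R. Pichler, and Q. Wang. Size bound-adorned Datalog. arXiv:2603.15425, 2026.

G. Gottlob, N. Leone, and F. Scarcello. A comparison of structural CSP decomposition methods. *Artificial Intelligence*, 124:243–282, 2000.

K. Kask, R. Dechter, J. Larrosa, and A. Dechter. Unifying tree decompositions for reasoning in graphical models. *Artificial Intelligence*, 166:165–193, 2005.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition, 2009.

A. Raichev, J. Tian, A. Ihler, and R. Dechter. Estimating causal effects from learned causal networks. arXiv:2408.14101, 2024.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, pages 1219–1226, 2006.

M. Yannakakis. Algorithms for acyclic database schemes. In *VLDB*, pages 82–94, 1981.
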